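\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\nit}{n_{\rm it}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{A Two-Sided Capture Condition for CoSaMP and Its Number of Iterations on Any Fixed Sparse Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Existing iteration bounds for CoSaMP use sufficient conditions for an index to pass the ``Augment'' and ``Update'' stages. We ask which indices actually pass. Let any fixed $K$-sparse vector in $\R^l$ be measured by $m\ge CK\ln l$ Gaussian rows, where $l\ge(2K)^C$. We prove that, with high probability and throughout the run, Update never discards a correct index, while Augment admits a missing index according to whether its magnitude exceeds $(1\pm\eps)\sqrt{2\ln l/m}$ times the norm of the missing part of the signal. An explicit scalar recursion therefore gives the number of iterations within a factor of two, whatever the magnitudes are. The error decays like $n^{-n/2}$ or faster, and the sharp iteration bound at dynamic range $\Delta$ is $\min\{K,(2+o(1))\ln\Delta/\ln\ln\Delta\}$. When $m$ is of order $K\ln l$, the magnitudes $\alpha^i$ take $(2+o(1))\ln(1/\alpha)K/\ln K$ iterations, where earlier bounds are linear in $K$. The results extend to subspace pursuit for a class of signals that contains this example.
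\end{abstract}

\end{frontmatter}

\section{Introduction}

Compressed sensing \citep{Donoho} seeks a $K$-sparse vector $x$ of length $l$ from $m\ll l$ measurements $y=Ax$. Compressive sampling matching pursuit (CoSaMP) \citep{NT} and subspace pursuit (SP) \citep{DM} do this by repeatedly enlarging a candidate support (``Augment''), fitting $y$ on it, and cutting it back to $K$ indices (``Update''). Their usual analysis relies on the following property.

\begin{definition}
The restricted isometry constant $\delta_s$ of $A$ is the least $\delta\ge0$ such that $\big|\|Az\|^2-\|z\|^2\big|\le\delta\|z\|^2$ for all $s$-sparse $z$. The matrix has the restricted isometry property (RIP) of order $s$ if $\delta_s<1$.
\end{definition}

Geometric convergence is known for CoSaMP when $\delta_{4K}<0.5$ \citep{Song}, later relaxed to $\delta_{4K}<0.5102$ \citep{ZL}, and for SP when $\delta_{3K}<0.4859$ \citep{Song}. Iteration bounds linear in $K$, and bounds that depend on the signal, appear already in \citep{NT,DM}. Satpathi and Chakraborty \citep{SC} improved them by adapting an argument of Bouchot, Foucart and Hitczenko \citep{BFH}. Write $\tx_1\ge\dots\ge\tx_K$ for the sorted magnitudes of $x$. The key result of \citep{SC} is that, once CoSaMP holds the $p$ largest entries, the $p+q$ largest pass both stages $k$ iterations later provided that
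\begin{equation}
\tx_{p+q}>\rho_{4K}^{\,k}\,\|\tx_{\{p+1,\dots,K\}}\|,\qquad
\rho_{4K}^2=\frac{2\delta_{4K}^2(1+2\delta_{4K}^2)}{1-\delta_{4K}^2}.
\label{old}
\end{equation}
This yields a bound linear in $K$ and the bound $\lceil\ln(\|x\|/\tx_K)/\ln(1/\rho_{4K})\rceil$.

These results are one-sided and do not say how long a given signal takes. Is there a condition of the form \eqref{old} that is also \emph{necessary}? We show that for Gaussian matrices in high dimension there is one. For a single iteration it is \eqref{old} with $\rho_{4K}$ replaced by $(1\pm\eps)\sqrt{2\ln l/m}$, a number smaller by a factor of order $\sqrt K$. It holds during the whole run, which may last $K$ iterations, and requires nothing of the magnitudes. It determines the number of iterations within a factor of two for every signal, and asymptotically in the cases of Table~\ref{tab:res}. For the first two rows of that table, simulations of SP in \citep{DM} were summarized as $O(K)$ and $O(\log K)$.

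\begin{table}[h]
\centering
\caption{Number of CoSaMP iterations under \eqref{regime} below, with $m$ of order $K\ln l$}
\label{tab:res}
\begin{tabular}{lll}
\hline
Magnitudes & Upper bound from \citep{SC} & Value proved here\\
\hline
$\tx_i=\alpha^i$, $0<\alpha<1$ & $O(K)$ & $(2+o(1))\ln(1/\alpha)\,K/\ln K$\\
$\tx_i=i^{-s}$, $s>1/2$ & $O(\ln K)$ & $\ln\ln K/\ln\frac{2s}{2s-1}+O(1)$\\
slowest with $\tx_1/\tx_K\le\Delta$ & $O(\min\{K,\ln(K\Delta)\})$ & $(1+o(1))\min\{K,\,2\ln\Delta/\ln\ln\Delta\}$\\
\hline
\end{tabular}
\end{table}

A fixed signal and a random matrix have been considered for orthogonal matching pursuit \citep{TG}, for graded hard thresholding pursuit \citep{BFH}, and for the fixed points of iterative hard thresholding \citep{CT}. The picture of residual correlations as signal plus Gaussian noise underlies stagewise orthogonal matching pursuit \citep{StOMP} and approximate message passing \citep{BM}. The difficulty in CoSaMP is that every least squares problem contains at least $K$ wrong columns, chosen by the entire earlier run. The RIP does not prevent these columns from cancelling the coefficient of a correct one.

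Our proof uses the Gaussian conditioning method of \citep{Bolt,BM}, a comparison with a restricted run in the spirit of \citep{TG}, and a leave-one-column-out step as in \citep{EK}. To these we add a restart, which discards all conditioning older than two iterations, and a way to condition on least squares solutions. The determinant that arises in the latter is the one familiar from the Kac--Rice formula \citep{AW}.

\section{Notations and a brief review of the two algorithms}

The matrix $A\in\R^{m\times l}$ has independent $N(0,1/m)$ entries and columns $a_i$. The signal $x\in\R^l$ is deterministic, its support $S$ has $K$ elements, and $y=Ax$. For an index set $B$, we write $\overline B$ for its complement, $A_B$ for the column submatrix, and $z_B$ for $z$ with its entries outside $B$ set to zero. The symbol $\|\cdot\|$ is the Euclidean or the operator norm. The orthogonal projections on a subspace $V$ and on its complement are $P_V$ and $P_V^\perp$. The set $L_s(z)$ holds the indices of the $s$ largest magnitudes in $z$, with ties going to the smaller index.

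\begin{table}[h]
\centering
\caption{CoSaMP and SP}
\label{tab:alg}
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{Start from $x^0=0$, $r^0=y$, $S^0=U^0=\emptyset$. For $n=1,2,\dots$, while $r^{n-1}\neq0$:}\\
\textit{Identification} & $\Gamma^n=L_{2K}(A^\top r^{n-1})$ in CoSaMP, $\Gamma^n=L_{K}(A^\top r^{n-1})$ in SP\\
\textit{Augment} & $U^n=S^{n-1}\cup\Gamma^n$\\
\textit{Estimate} & $u^n=\argmin\{\|y-Az\|:\supp z\subseteq U^n\}$\\
\textit{Update} & $S^n=L_K(u^n)$ and $r^n=y-Ax^n$, where $x^n=u^n_{S^n}$ in CoSaMP\\
 & and $x^n=\argmin\{\|y-Az\|:\supp z\subseteq S^n\}$ in SP\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:alg} recalls the algorithms. As in \citep{SC}, we measure progress on the augmented set:
\[
F^n=S\setminus U^n,\qquad \sigma_n=\|x_{F^n}\|=\|x_{\overline{U^n}}\|.
\]
Almost surely any $4K$ columns are independent. The number of iterations $\nit$ is then the first $n$ with $F^n=\emptyset$, and $x^{\nit}=x$.

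Fix $\eps\in(0,1/2]$. \emph{All results below assume that}
\begin{equation}
m\ge C_0K\ln l,\qquad l\ge(2K)^{C_0},
\label{regime}
\end{equation}
\emph{where $C_0$ is a sufficiently large constant depending only on $\eps$.} The letters $C,c$ denote positive absolute constants that may change from line to line. ``With high probability'' (w.h.p.) means with probability at least $1-l^{-c\eps^2}$. Put
\[
\theta=\sqrt{2\ln l/m},\qquad \delta=C_1\theta\sqrt K.
\]
The absolute constant $C_1\ge2$ is chosen so that $\delta_{4K}\le\delta$ with probability at least $1-1/l$ \citep[Ch.~9]{FR}. We call this the RIP event. By enlarging $C_0$ we make $\delta/\eps$ as small as needed. On the RIP event we have the standard estimates
\begin{align}
\|A_B^\top Az\|&\le\delta\|z\| &&\text{if } B\cap\supp z=\emptyset,\ |B\cup\supp z|\le4K,\label{cross}\\
\|(u-x)_U\|&\le2\delta\|x_{\overline U}\| &&\text{if $u$ is the least squares fit of $y$ on $U$, } |U|\le3K.\label{ls}
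\end{align}

\section{Proposed analysis of the number of iterations}

\subsection{Capture condition and iteration count for CoSaMP}

Call iteration $n\le\nit$ \emph{regular} if it has the following two properties.
\begin{itemize}
\item[(A$_n$)] An index $i\in F^{n-1}$ belongs to $U^n$ if $|x_i|\ge(1+\eps)\theta\sigma_{n-1}$, and does not belong to $U^n$ if $|x_i|<(1-\eps)\theta\sigma_{n-1}$.
\item[(U$_n$)] $S\cap U^n\subseteq S^n$.
\end{itemize}
Suppose that the iterations before $n$ are regular and that (A$_n$) holds. By induction, $F^0\supsetneq\dots\supsetneq F^n$, so that $n\le K$, and
\begin{equation}
\|x_{F^n}\|_\infty<\tfrac32\theta\sigma_{n-1},\qquad
\sigma_n\le\delta\sigma_{n-1},\qquad
|x_i|\ge(1-\eps)\theta\sigma_{n-1}\ge\tfrac12\theta\sigma_{n-1}\quad(i\in S\cap U^n).
\label{reg}
\end{equation}
We need one lemma for each selection stage.

\begin{lemma}\label{lem:aug}
W.h.p., for every $k\le\nit$, if the iterations before $k$ are regular then {\rm(A$_k$)} holds.
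\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\begin{lemma}\label{lem:upd}
W.h.p., for every $n\le\nit$, if the iterations before $n$ are regular and {\rm(A$_n$)} holds, then $|u^n_i-x_i|\le|x_i|/2$ for all $i\in S\cap U^n$.
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\begin{theorem}\label{thm:main}
For every fixed $x$, w.h.p.\ all iterations of CoSaMP are regular. That is, no correct index is ever discarded, and for every $n\le\nit$ and $i\in S\setminus S^{n-1}$,
\[
|x_i|\ge(1+\eps)\theta\,\|x_{\overline{S^{n-1}}}\|
\ \Longrightarrow\ i\in S^n\ \Longrightarrow\
|x_i|\ge(1-\eps)\theta\,\|x_{\overline{S^{n-1}}}\|.
\]
\end{theorem}
\begin{proof}
Work on the RIP event and on the events of the two lemmas. Suppose that the iterations before $n$ are regular. Lemma~\ref{lem:aug} gives (A$_n$).

Assume that some $i\in S\cap U^n$ is discarded. Then $S^n$ contains at least $|F^n|+1$ indices $j\notin S$, each with $|u^n_j|\ge|u^n_i|$. Lemma~\ref{lem:upd} now gives
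\[
\frac{|x_i|}2\le|u^n_i|\le\frac{\|(u^n-x)_{U^n}\|}{\sqrt{|F^n|+1}}
\stackrel{\eqref{ls}}{\le}2\delta\|x_{F^n}\|_\infty
\stackrel{\eqref{reg}}{\le}6\delta|x_i|,
\]
which is false for small $\delta$. So (U$_n$) holds, and the induction continues. Finally, (U$_{n-1}$) gives $F^{n-1}=S\setminus S^{n-1}$.
\end{proof}

When $S\cap S^{n-1}$ consists of the $p$ largest entries, the norm in Theorem~\ref{thm:main} is the one in \eqref{old}. Appendix A shows that w.h.p.\ at least $K$ columns outside $S$ have correlation above $\theta\|x\|/2$ with $y$. By \eqref{cross} applied with $\delta_{4K}$, this gives $\rho_{4K}\ge\delta_{4K}\ge\theta\sqrt K/2$, which is the gap of order $\sqrt K$ mentioned earlier.

To count iterations, take $0<\lambda<1/\sqrt K$ and define
\begin{equation}
p_0=0,\qquad p_{n+1}=\#\big\{j\le K:\ \tx_j\ge\lambda\|\tx_{\{p_n+1,\dots,K\}}\|\big\}.
\label{rec}
\end{equation}
Let $N_\lambda(x)$ be the first $n$ with $p_n=K$. It depends only on the magnitudes of $x$.

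\begin{theorem}\label{thm:count}
Let $\lambda_\pm=(1\pm\eps)\theta$. For every fixed $x$, w.h.p.
\[
N_{\lambda_-}(x)\le\nit\le N_{\lambda_+}(x)\le2N_{\lambda_-}(x).
\]
\end{theorem}
\begin{proof}
The function $\Phi_\lambda(\sigma)=\big(\sum_{|x_i|<\lambda\sigma}x_i^2\big)^{1/2}$ is nondecreasing in $\sigma$, and $N_\lambda(x)$ is the number of applications of $\Phi_\lambda$ that take $\|x\|$ to $0$. Theorem~\ref{thm:main} and \eqref{reg} give
\[
\Phi_{\lambda_-}(\sigma_{n-1})\le\sigma_n\le\Phi_{\lambda_+}(\sigma_{n-1}).
\]
The first two inequalities follow by induction. For the third, note that $\Phi_{\lambda_+}(\sigma)\le\lambda_+\sqrt K\sigma\le\sigma/3$ and $\lambda_+\le3\lambda_-$. Hence $\Phi_{\lambda_+}(\Phi_{\lambda_+}(\sigma))\le\Phi_{\lambda_+}(\sigma/3)\le\Phi_{\lambda_-}(\sigma)$.
\end{proof}

Lemma 1 of \citep{SC} shows that $\sigma_n$ decays at a geometric rate, which here is of order $\sqrt{K\ln l/m}$. By Theorem~\ref{thm:main}, an iteration can be this slow only if the next one captures a number of entries proportional to $K$. That cannot happen often, and the result is a faster decay.

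\begin{theorem}\label{thm:fact}
Let $\mu=K\ln l/m$.
\begin{itemize}
\item[(a)] For every fixed $x$, w.h.p.\ $\sigma_n\le(9\mu/n)^{n/2}\|x\|$ for all $1\le n<\nit$. Conversely, for each $1\le n<K$ there is a signal for which w.h.p.\ $\nit>n$ and $\sigma_n\ge(\mu/(54n))^{n/2}\|x\|$.
\item[(b)] As $\Delta\to\infty$, every fixed signal with $\tx_1/\tx_K\le\Delta$ satisfies w.h.p.
\[
\nit\le\min\Big\{K,\ (2+o(1))\frac{\ln\Delta}{\ln\ln\Delta}\Big\}.
\]
If $\mu$ is bounded below, some such signal attains this bound up to a factor $1+o(1)$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $K_j=|F^j\setminus F^{j+1}|$ for $1\le j<\nit$. By \eqref{reg},
\[
\tfrac12\sigma_j^2\le\sigma_j^2-\sigma_{j+1}^2\le\tfrac94\theta^2K_j\sigma_{j-1}^2 .
\]
Thus $\sigma_j^2\le9\mu(K_j/K)\sigma_{j-1}^2$. Since $\sum_jK_j\le K$, we have $\prod_{j\le n}(K_j/K)\le n^{-n}$, and the upper bound follows.

For the converse put $b=\lfloor K/(n+1)\rfloor\ge K/(4n)$ and $\kappa=\theta\sqrt b/3$, so that $\mu/(18n)\le\kappa^2\le1/2$. For each $j=1,\dots,n$, give $b$ entries the value $\kappa^j$. Give the remaining $K-nb\in[b,b+n]$ entries the value $1$.

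If $\sigma_j\ge\sqrt b\,\kappa^j$ and $j<n$, then $\kappa^{j+1}<\theta\sigma_j/2$. By \eqref{reg}, the entries equal to $\kappa^{j+1}$ then lie in $F^{j+1}$. Induction gives $\sigma_n\ge\sqrt b\,\kappa^n$. It remains to note that $\|x\|^2\le2b+n\le3^nb$.

(b) We already know that $\nit\le K$. If $n=\nit-2\ge1$, then $F^{n+1}\ne\emptyset$. Using (a) and $\|x\|\le\sqrt K\tx_1$, we get
\[
\tx_K<\tfrac32\theta\sigma_n\le n^{-n/2}\tx_1 .
\]
So $n^{n/2}\le\Delta$, which is the upper bound. The signal built in (a) has $\tx_1/\tx_K\le(18n/\mu)^{n/2}$. For the lower bound, take the largest $n<K$ for which this quantity is at most $\Delta$.
\end{proof}

In particular, a number of iterations proportional to $K$ requires a dynamic range $K^{\Omega(K)}$. The recursion \eqref{rec} is also easy to solve for the decaying test signals of \citep{DM}.

\begin{corollary}\label{cor}
Let $K\to\infty$ with $\mu$ bounded below, and fix $0<\alpha<1$ and $s>1/2$. Then w.h.p.
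\[
\nit=(2+o(1))\ln(1/\alpha)\frac K{\ln K}\ \ \text{if }\tx_i=\alpha^i,\qquad
\nit=\frac{\ln\ln K}{\ln\frac{2s}{2s-1}}+O(1)\ \ \text{if }\tx_i=i^{-s}.
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:count} it suffices to evaluate $N_\lambda$ for $\lambda=\lambda_\pm\asymp K^{-1/2}$.

In the first case $\|\tx_{\{p+1,\dots,K\}}\|\asymp\alpha^p$ for $p<K$. Each step of \eqref{rec}, except possibly the last, therefore increases $p$ by $\ln K/(2\ln(1/\alpha))+O(1)$.

In the second case $\|\tx_{\{p+1,\dots,K\}}\|\asymp(p+1)^{1/2-s}$ for $p\le K/2$. While $p_n\le K/2$, this gives $p_{n+1}+1\asymp K^{1/(2s)}(p_n+1)^{1-1/(2s)}$. Hence
\[
\ln\frac K{p_n+1}=\Big(1-\frac1{2s}\Big)^n\ln K+O(1)
\]
up to and including the first $n$ with $p_n>K/2$. So $p_n$ becomes proportional to $K$ after the stated number of steps, and not earlier. The tail norm is then $O(\sqrt K\tx_K)$. It is at least halved at each step, so after $O(1)$ further steps it is below $\tx_K/\lambda$ and the recursion ends.
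\end{proof}

\subsection{Extension to subspace pursuit}

SP selects only $K$ indices and solves a second least squares problem in each iteration. Our proof accommodates both changes when no part of the signal is too flat.

\begin{theorem}\label{thm:sp}
Assume in addition that $m\le2^{\sqrt K/4}$ and that $\|\tx_{\{p,\dots,K\}}\|\le K^{1/4}\tx_p$ for all $p\le K$. Then the conclusions of Theorems~\ref{thm:main} and~\ref{thm:count} hold for SP.
\end{theorem}
\begin{proof}
The hypothesis gives, for all $b>0$,
\begin{equation}
\sum_{|x_i|\le b}x_i^2\le\sqrt K\,b^2 .
\label{tail}
\end{equation}
Appendix A covers both algorithms, except that its upper bound on the cut-off needs $|\Gamma^k\setminus F^{k-1}|\ge K/2$ for SP. Its lower bound on the cut-off needs no such assumption, and shows that $\theta\sigma_{k-1}/2\le|x_i|\le\sigma_{k-1}$ for $i\in\Gamma^k\cap F^{k-1}$. By \eqref{tail}, an interval $(b/2,b]$ contains at most $4\sqrt K$ magnitudes. Therefore
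\[
|\Gamma^k\cap F^{k-1}|\le4\sqrt K\log_2(4/\theta)\le2\sqrt K\log_2m\le K/2,
\]
and Lemma~\ref{lem:aug} holds for SP.

For Lemma~\ref{lem:upd}, let $i\in F^{k-1}\setminus F^k$ and $n\ge k$. If $n=k$, use \eqref{coef} and \eqref{init} of Appendix B with $t=1$. These involve nothing after the Estimate step of iteration $k$, so they hold for SP. They give $|u^k_i-x_i|\le C\delta|x_i|$. If $n>k$, two applications of \eqref{reg} and \eqref{tail} give
\[
\sigma_n\le\sigma_{k+1}\le\tfrac94\sqrt K\theta^2\sigma_{k-1}\le3\delta|x_i|,
\]
and \eqref{ls} suffices. The proofs of Theorems~\ref{thm:main} and~\ref{thm:count} now apply unchanged.
\end{proof}

The magnitudes $\alpha^i$ meet the hypothesis for large $K$. The first formula of Corollary~\ref{cor} thus holds for SP whenever $m\le2^{\sqrt K/4}$. We have not proved Theorem~\ref{thm:main} for SP on arbitrary signals.

\appendix

\section{Proof of Lemma 1}

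\textbf{Gaussian conditioning.} We use the following standard fact \citep{Bolt,BM}. Let $X$ have independent $N(0,1/m)$ entries. Suppose that products $Xv$ and $X^\top r$ are revealed one at a time, each $v$ or $r$ being determined by earlier answers and by data independent of $X$. Let $V$ and $R$ be the spans of the vectors $v$ and $r$ used so far. Then the conditional law of $X$ is given by
\begin{equation}
X=XP_V+P_RXP_V^\perp+P_R^\perp WP_V^\perp,
\label{cond}
\end{equation}
where the first two terms are known and $W$ is a fresh matrix with independent $N(0,1/m)$ entries. In particular, if $q\perp R$ is a known unit vector, each coordinate of $P_V^\perp X^\top q$ is a centered Gaussian of variance at most $1/m$.

\medskip\noindent
\textbf{Restarting the run.} Let $Q$ be one of the at most $K$ nonempty sets $\{i\in S:|x_i|<b\}$, and let $2\le k\le K$. Define \emph{experiment $(Q,k)$} as the algorithm in which Identification may not choose from $Q$ during iterations $1,\dots,k-2$. Reveal the following data in order.
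\begin{enumerate}
\item The columns outside $Q$ and the vector $Ax_Q$. These determine $y$ and the first $k-2$ iterations.
\item The vector $A_Q^\top r^{k-2}$. This determines $U^{k-1}$ and $H=Q\setminus U^{k-1}$.
\item The columns in $Q\setminus H$. These determine $Ax_H$ and $r^{k-1}$.
\item The vector $A_H^\top r^{k-1}$. This determines $U^k$.
\end{enumerate}
For $k=1$, experiment $(S,1)$ is the unmodified algorithm. In that case put $H=S$ and $r^{-1}=0$, and omit items 2 and 3.

Assume $H\neq\emptyset$. After these revelations, $X=A_H$ has the law \eqref{cond} with
\begin{equation}
V_1=\spn(x_H),\qquad R_1=\spn(r^{k-2},r^{k-1}).
\label{start}
\end{equation}
Let $q_1,q_2$ be obtained from $r^{k-2},r^{k-1}$ by Gram--Schmidt orthonormalization, with a zero vector in place of a dependent one. Put $\beta_1=\langle Ax_Q,q_1\rangle/\|x_Q\|^2$ and $\beta_2=\langle Ax_H,q_2\rangle/\|x_H\|^2$. Apply the remark after \eqref{cond} at items 2 and 4. Outside an event of probability $4K^3l^{-\eps^2/400}$, all experiments satisfy
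\begin{equation}
|\langle a_i,q_j\rangle-\beta_jx_i|\le\eps\theta/20\qquad(i\in H,\ j=1,2).
\label{fresh}
\end{equation}
On the RIP event we also have $|\beta_j|\le2/\|x_H\|$.

Now suppose that $2\le k\le\nit$ and that the iterations of the true run before $k$ are regular. Choose $Q=\{i\in S:|x_i|<\frac32\theta\sigma_{k-2}\}$. If $k\ge3$, then by \eqref{reg} every correct index selected up to iteration $k-2$ has magnitude at least $\frac12\theta\sigma_{k-3}\ge\frac32\theta\sigma_{k-2}$. No index of $Q$ has therefore been selected by then, and the true run coincides with experiment $(Q,k)$. Also $F^{k-1}\subseteq Q$, so $H=F^{k-1}$. Both statements hold trivially for $k=1$.

\medskip\noindent
\textbf{Correlations of the missing indices.} Work on the RIP event, and write $F,\sigma,r$ for $F^{k-1},\sigma_{k-1},r^{k-1}$. Regularity and \eqref{ls} give
\[
r=A(x_F+d),\qquad \supp d\subseteq S^{k-1},\qquad\|d\|\le2\delta\sigma .
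\]
In particular $\|r\|\le\sqrt2\sigma$. Expanding $r$ in $q_1,q_2$ and using \eqref{fresh}, we find a number $\beta$ such that
\begin{equation}
|\langle a_i,r\rangle-\beta x_i|\le\eps\theta\sigma/10\qquad(i\in F).
\label{true}
\end{equation}
Multiplying by $x_i$ and summing gives $|\langle Ax_F,r\rangle-\beta\sigma^2|\le\theta\sqrt K\sigma^2\le\delta\sigma^2$. The RIP gives $|\langle Ax_F,r\rangle-\sigma^2|\le2\delta\sigma^2$. Hence $|\beta-1|\le3\delta$.

\medskip\noindent
\textbf{The cut-off.} Fix a nonempty $B\subseteq S$. Given $A_S$, the numbers $\langle a_j,Ax_B\rangle/\|Ax_B\|$ for $j\notin S$ are independent $N(0,1/m)$ variables. Each exceeds $(1+\eps/10)\theta$ in magnitude with probability at most $l^{-1-\eps/5}$. So $K/4$ or more of them do so with probability at most $l^{-\eps K/20}$. The expected number that exceed $(1-\eps/10)\theta$ is at least $l^{\eps/10}\ge16K$. By the Chernoff bound, fewer than $4K$ do so with probability at most $\exp(-l^{\eps/10}/8)$. By \eqref{regime}, both estimates survive a union bound over the $2^K$ sets $B$. We may therefore use them for $B=F$.

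By \eqref{cross}, the numbers $\langle a_j,Ad\rangle$ have Euclidean norm at most $2\delta^2\sigma=2C_1\delta\,\theta\sqrt K\sigma$ on any set of at most $K$ indices outside $S\cup S^{k-1}$. For small $\delta/\eps$, fewer than $K/4$ of them exceed $\eps\theta\sigma/10$ in magnitude. Among the indices outside $S\cup S^{k-1}$, it follows that
\begin{itemize}
\item more than $2K$ have $|\langle a_j,r\rangle|\ge(1-\eps/4)\theta\sigma$;
\item fewer than $K/2$ have $|\langle a_j,r\rangle|>(1+\eps/4)\theta\sigma$.
\end{itemize}
The remaining indices outside $F$ are those of $S^{k-1}$. In SP their correlations vanish. In CoSaMP they equal $\langle a_j,A(u^{k-1}-x)_{U^{k-1}\setminus S^{k-1}}\rangle$. By \eqref{cross} and \eqref{ls}, fewer than $K/4$ of these exceed $\eps\theta\sigma/10$ in magnitude.

Let $\tau=\min_{j\in\Gamma^k}|\langle a_j,r\rangle|$. For both algorithms we obtain $\tau\ge(1-\eps/4)\theta\sigma$. In CoSaMP $|\Gamma^k\setminus F|\ge K$, so also $\tau\le(1+\eps/4)\theta\sigma$. In SP the same upper bound holds if $|\Gamma^k\setminus F|\ge K/2$. Comparing \eqref{true} with these two bounds gives (A$_k$). \qed

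\section{Proof of Lemma 2}

An index $i\in S\cap U^n$ lies in $F^{k-1}\setminus F^k$ for some $k\le n$. By Appendix A and a union bound, we may fix $(Q,k,i)$ and study experiment $(Q,k)$. We abandon the experiment if $H\ne F^{k-1}$, if $i\notin F^{k-1}\setminus F^k$, or as soon as a property (A$_j$) or (U$_j$) fails. We also stop if $F^n=\emptyset$, since then $u^n=x$. Put $X=A_H$ and $t=n-k+1\le K$.

\medskip\noindent
\textbf{Step 1: a perturbed Estimate step.} From iteration $k$ on, let $u^n$ be the vector supported on $U^n$ that solves
\[
A_{U^n}^\top(y-Au^n)=\eta\,\zeta^n,
\]
where the $\zeta^n$ have independent entries uniform on $[-1,1]$. We claim that, almost surely, this changes none of the selected sets once $\eta$ is small enough. By Fatou's lemma it then suffices to bound the failure probability for all small $\eta$.

The claim amounts to the absence of ties. Fix sets $T\subset U$ with $|T|=K<|U|\le3K$, $S\cap U\subseteq T$ and $F=S\setminus U\ne\emptyset$. Let $u$ be the exact fit on $U$, and let $r=y-Au_T$. Given $A_U$, the vector $y$ has a density. So the numbers $|u_j|$, $j\in U$, are almost surely distinct and nonzero.

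For $j\ne j'$, the function $\langle a_j,r\rangle^2-\langle a_{j'},r\rangle^2$ is rational in $A$, and we check that it is not identically zero. If $j,j'\in F$, take the columns in $S\cup U$ orthogonal. Then $\langle a_j,r\rangle=x_j\|a_j\|^2$, and the lengths can be chosen freely. If $j\notin F$, rescaling $a_j$ leaves $r$ unchanged, so it is enough that $\langle a_j,r\rangle\not\equiv0$. To see this, choose a column in $F$ so that $y=a_h$ with $h\in U\setminus T$. Then $r=a_h$, and $\langle a_j,a_h\rangle\neq0$ in general. This proves the claim.

From now on, $4\eta\sqrt K\le\delta\theta\tx_K$. On the RIP event, $u^n$ is then within $\delta\theta\sigma_n$ of the exact fit $\bar u^n$ on $U^n$.

\medskip\noindent
\textbf{Step 2: the conditional law.} Start from \eqref{start}. In iteration $n$, put
\[
v^n=(x-u^n)_H,\qquad\varrho^n=y-Au^n,
\]
and reveal $u^n$, $Xv^n$ and $X^\top\varrho^n$ in this order. The first two determine $\varrho^n$. If (U$_n$) holds, the discarded columns lie outside $H$, so $r^n=\varrho^n+Au^n_{U^n\setminus S^n}$ is known as well. Reveal $X^\top r^n$, which determines $U^{n+1}$. The subspaces become
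\[
V_{t+1}=V_t+\spn(v^n),\qquad R_{t+1}=R_t+\spn(\varrho^n,r^n).
\]
Thus $\dim V_t\le t$ and $\dim R_t\le2t$.

Given $A$ and the past, $u^n$ has the density
\[
\det(A_{U^n}^\top A_{U^n})\,(2\eta)^{-|U^n|}\,\mathbf 1\{\|A_{U^n}^\top\varrho^n\|_\infty\le\eta\}.
\]
For a fixed value of $u^n$, the next two revelations are of the kind covered by \eqref{cond}, and they determine the indicator. Bayes' rule and induction give the following conclusion. Just before $u^n$ is revealed, and just after $X^\top\varrho^n$ is revealed, the conditional law of $X$ is the Gaussian law \eqref{cond} for the current $V,R$, reweighted by
\[
J=\prod_j\det(A_{U^j}^\top A_{U^j}).
\]
The product runs over the at most $t$ Estimate steps completed from iteration $k$ on.

\medskip\noindent
\textbf{Step 3: removing the weight.} Let $\mathbb P_0$ and $\E_0$ refer to the unweighted law \eqref{cond} at either of these two moments. We show that every event $\mathcal E$ concerning $X$ has conditional probability
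\begin{equation}
\frac{\E_0[J\mathbf 1_{\mathcal E}]}{\E_0J}\le e^{Ct^3}\,\mathbb P_0(\mathcal E)^{1/2}.
\label{transfer}
\end{equation}

Consider one factor $D=\det(A_U^\top A_U)$ of $J$. It is a nonzero polynomial in $W$. The vectors $b$ supported on $U\cap H$ with $P_Vb=0$ and $P_RXb=0$ form a known subspace $L$ of $\R^{U\cap H}$, of codimension at most $5t$. For $b\in L$ we have $Xb=P_R^\perp Wb$.

Choose an orthonormal basis of $\R^U$ that ends with a basis $b_1,b_2,\dots$ of $L$. The vectors $Wb_h$ are independent of each other and of the images under $A_U$ of the basis vectors outside $L$. Gram--Schmidt orthogonalization gives
\[
D=D_0\prod_h\|\Lambda_hP_R^\perp Wb_h\|^2 .
\]
Here $D_0$ is a polynomial in $W$ of degree at most $10t$. The projection $\Lambda_h$ is determined by the preceding vectors and has a nonrandom rank $m_h\ge m-3K$.

The matrix $\Lambda_hP_R^\perp$ has at most $m_h$ nonzero singular values. All are at most $1$, and at least $m_h-3t$ equal $1$. Conditionally on the preceding vectors, $m$ times the $h$-th factor is thus stochastically between $\chi^2_{m_h-3t}$ and $\chi^2_{m_h}$. We use the elementary bounds
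\[
\E(\chi^2_\nu)^{2t}\le(\nu+4t)^{2t},\qquad \E\ln\chi^2_\nu\ge-\ln\E(1/\chi^2_\nu)=\ln(\nu-2).
\]

For $D_0$ we use the inequality of Carbery and Wright \citep[Thm.~8]{CW}. It states that a nonzero polynomial $f$ of degree at most $d$ in Gaussian variables satisfies
\[
\mathbb P(|f|\le\gamma\|f\|_{L^s})\le Csd\,\gamma^{1/d}\qquad(s\ge1,\ \gamma>0).
\]
Integration gives $\|f\|_{L^s}\le(Csd)^d\exp\E\ln|f|$. Altogether,
\[
\frac{\|D\|_{L^{2t}}}{\exp\E_0\ln D}\le(Ct^2)^{10t}\prod_h\frac{m_h+4t}{m_h-3t-2}\le(Ct^2)^{10t}e^{18tK/m}\le e^{Ct^2}.
\]
The inequalities of H\"older and Jensen now give $\|J\|_{L^2}\le e^{Ct^3}\exp\E_0\ln J\le e^{Ct^3}\E_0J$. The Cauchy--Schwarz inequality yields \eqref{transfer}.

Put $\theta_t=t^2\theta$, so that $m\theta_t^2=2t^4\ln l$. Since $l$ is large, \eqref{transfer} shows that an event with $\mathbb P_0(\mathcal E)\le Ce^{-cm\theta_t^2}$ has true conditional probability at most $l^{-c/2}$. We call such events negligible. We discard $O(K^4)$ of them in total, which \eqref{regime} permits.

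\medskip\noindent
\textbf{Step 4: one iteration.} Let $e_i$ be the $i$-th coordinate vector, and define
\[
\omega_t=\|P_{V_t}e_i\|+\|P_{R_t}a_i\|.
\]
This measures how much has been revealed about $a_i$. Suppose that $\theta_t\le1$. We prove that on the RIP event, apart from negligible events,
\begin{align}
|u^n_i-x_i|&\le C\sigma_n(\omega_t+\theta_t),\label{coef}\\
\omega_{t+1}&\le C(\omega_t+\theta_t).\label{grow}
\end{align}
Write $V,R,\omega$ for $V_t,R_t,\omega_t$, and represent $X$ by \eqref{cond} just before $u^n$ is revealed.

\emph{Proof of \eqref{coef}.} It suffices to treat $\bar u^n$. By \eqref{ls} we may assume $\omega\le1/10$. Let $\Pi$ project onto the orthogonal complement of the columns in $U^n\setminus\{i\}$, and let $z=\Pi Ax_{F^n}$. Then
\[
\bar u^n_i-x_i=\frac{\langle a_i,z\rangle}{\|\Pi a_i\|^2},\qquad\|\Pi a_i\|^2\ge1-\delta,\qquad\|z\|\le2\sigma_n .
\]
Let $g=We_i$. Define $z^\circ$ in the same way as $z$, but with the $i$-th column of $W$ replaced by zero. Under $\mathbb P_0$, the vector $z^\circ$ is independent of $g$. With $\mathbb P_0$-probability at least $1-Ce^{-cm\theta_t^2}$, we therefore have
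\[
\|W\|\le2,\qquad\|P_Rg\|\le\theta_t,\qquad|\langle g,z^\circ\rangle|\le\theta_t\|z^\circ\|.
\]

Removing $g$ changes $X$ by $P_R^\perp g\,(P_V^\perp e_i)^\top$. Outside coordinate $i$, the vector $P_V^\perp e_i$ agrees with $-P_Ve_i$. So the columns other than $i$ change by at most $2\omega\le1/5$ in operator norm. The singular values of $A_{U^n\setminus\{i\}}$ are at least $0.9$, so $\Pi$ changes by at most $C\omega$. Since $i\notin F^n$, it follows that $\|z-z^\circ\|\le C\omega\sigma_n$.

Formula \eqref{cond} also gives
\[
a_i-g=P_Ra_i-P_Rg+P_R^\perp(X-W)P_Ve_i,
\]
whose norm is at most $4\omega+\theta_t$. Hence
\[
|\langle a_i,z\rangle|\le\|a_i-g\|\,\|z\|+\|g\|\,\|z-z^\circ\|+|\langle g,z^\circ\rangle|\le C\sigma_n(\omega+\theta_t).
\]
The event that the RIP holds and this bound fails concerns only $X$. It is therefore negligible.

\emph{Proof of \eqref{grow}.} We first show that $v^n$ and $\varrho^n$ are far from $V$ and $R$. On the set $F^{n-1}$, every vector of $V$ is a multiple of $x$. Consequently $\|P_Vx_{F^n}\|\le\sigma_n^2/\sigma_{n-1}\le\delta\sigma_n$. By \eqref{ls}, $\|v^n-x_{F^n}\|\le3\delta\sigma_n$. Thus
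\[
\|P_V^\perp v^n\|\ge\sigma_n/2,\qquad\|v^n\|\le2\sigma_n,\qquad\|\varrho^n\|\le2\sigma_n .
\]
Let $\Lambda$ project onto the orthogonal complement of the known space $R+XV+\spn\{a_j:j\in U^n\setminus H\}$, whose dimension is at most $6K$. Then $\Lambda X=\Lambda WP_V^\perp$. With $\mathbb P_0$-probability at least $1-e^{-cm}$, the least singular value of $\Lambda W$ is at least $1/2$. So, apart from a negligible event, $\|\Lambda Xv\|\ge\frac12\|P_V^\perp v\|$ for all $v$. Since $S\setminus H\subseteq U^n$, we have $\Lambda\varrho^n=\Lambda Xv^n$. Therefore
\[
\|P_R^\perp\varrho^n\|\ge\|\Lambda\varrho^n\|\ge\sigma_n/4 .
\]

We now bound the contribution of each of the three new directions to $\omega_{t+1}$. By \eqref{coef}, the direction $v^n$ contributes at most
\[
\frac{|(P_V^\perp v^n)_i|}{\|P_V^\perp v^n\|}\le\frac{|v^n_i|+2\omega\sigma_n}{\sigma_n/2}\le C(\omega+\theta_t).
\]
Because $i\in U^n$, we have $|\langle a_i,\varrho^n\rangle|\le\eta$. The direction $\varrho^n$ thus contributes at most
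\[
\frac{|\langle a_i,P_R^\perp\varrho^n\rangle|}{\|P_R^\perp\varrho^n\|}\le\frac{\eta+2\omega\sigma_n}{\sigma_n/4}\le C(\omega+\theta_t).
\]
Finally, let $q\perp R+\spn(\varrho^n)$ be the unit vector added by $r^n$, if there is one. Use the remark after \eqref{cond} together with \eqref{transfer}, at the moment just after $X^\top\varrho^n$ is revealed. Apart from a negligible event,
\[
|\langle a_i,q\rangle|\le\|X\|\,\|P_{V_{t+1}}e_i\|+\theta_t\le C(\omega+\theta_t).
\]
Adding the three contributions proves \eqref{grow}.

\medskip\noindent
\textbf{Step 5: conclusion.} The index $i$ entered at iteration $k$, so $\theta\le2|x_i|/\sigma_{k-1}$ by \eqref{reg}. Together with \eqref{start} and \eqref{fresh}, this gives
\begin{equation}
\omega_1+\theta_1\le C|x_i|/\sigma_{k-1}.
\label{init}
\end{equation}
As $\theta_{t+1}\le4\theta_t$, inequality \eqref{grow} implies $\omega_t+\theta_t\le C^t|x_i|/\sigma_{k-1}$ as long as $\theta_t\le1$. On the other hand, $\sigma_n\le\delta^t\sigma_{k-1}$. For small $\delta$, \eqref{coef} therefore gives
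\[
|u^n_i-x_i|\le C(C\delta)^t|x_i|\le|x_i|/2 .
\]
If $\theta_t>1$, then \eqref{ls} alone gives $|u^n_i-x_i|\le\theta_t\sigma_n\le2t^2\delta^t|x_i|\le|x_i|/2$. \qed

\medskip\noindent
\textbf{Comment.} In \citep{SC}, the error in a single least squares coefficient is bounded by the norm of the whole error on $U^n$. That step can lose a factor $\sqrt K$, and Lemma~\ref{lem:upd} replaces it. What the run reveals about a correct column grows by at most a constant factor per iteration, while the missing norm shrinks by a larger factor. The price is a narrower setting. Condition \eqref{old} holds for all signals at once, for any matrix with a small enough restricted isometry constant, and in a version with noise. Our results concern a fixed signal, noiseless real Gaussian measurements, and the range \eqref{regime}, whose constant we have not tried to optimize.

\end{document}
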